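\documentclass[a4paper,UKenglish]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{babel}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Os}{\mathcal{O}^*}
\newcommand{\gen}[1]{P\vert\textit{gen-prec},p_j=1\vert #1}
\newcommand{\aor}[1]{P\vert\textit{and+or-prec},p_j=1\vert #1}

\title{Single-exponential algorithms for scheduling unit-time jobs with generalized precedence constraints and few predecessors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider unit-time jobs on identical parallel machines, where a job may start once the completed jobs satisfy a monotone Boolean formula attached to it. For $n$ jobs, $m$ machines and $k_p$ predecessors, B\"using, Draeger and Mathwieser minimize the makespan and the sum of completion times in time $\Os(k_p^{k_p})$, and the weighted sum of completion times in time $\mathcal{O}(n^{k_p+2}m)$. We prove that the weighted problem is fixed-parameter tractable, by solving it in time $\Os(4^{k_p})$. For the two unweighted objectives we obtain time $\Os(2^{k_p})$. The base $2$ is optimal among deterministic algorithms that only evaluate the formulas, and any algorithm with a smaller base would give a base below $2$ for the satisfiability of arbitrary Boolean formulas. We also consider the number $k_s$ of successors when each formula is a conjunction or a disjunction. Here we reduce the time for the unweighted objectives from $\Os(k_s^{k_s}2^{k_s^2})$ to $\Os(4^{k_s})$, and we prove that the weighted problem is fixed-parameter tractable.
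\end{abstract}

\section{Introduction}
In classical precedence-constrained scheduling, a job waits for all of its predecessors. Such $and$-constraints cannot express that a job may be enabled in several alternative ways. This has motivated the study of $or$-constraints, where one completed predecessor suffices (Johannes \cite{johannes}, Happach \cite{happach}), and of combinations of the two types (Gillies and Liu \cite{gillies}, M\"ohring et al.\ \cite{moehring}). B\"using, Draeger and Mathwieser \cite{bdm} unify these models by giving each job a Boolean formula without negations. The case in which each formula is a conjunction or a disjunction is referred to as \emph{and+or}-constraints.

Unit-time scheduling is $\mathcal{NP}$-hard already under $and$-constraints (Lenstra and Rinnooy Kan \cite{lenstra}). Recent preprints minimize the makespan under $and$-constraints in polynomial time for every fixed number of machines (OpenAI \cite{threemachines} for three machines, Jansen \cite{jansen} in general). However, this problem is $W[2]$-hard when the number of machines is the parameter (Bodlaender and Fellows \cite{bodlaender}), and under \emph{and+or}-constraints it is $\mathcal{NP}$-hard on two machines \cite{bdm}. B\"using et al.\ propose two other parameters: the number $k_p$ of jobs that occur in some formula (predecessors) and the number $k_s$ of jobs with a non-trivial formula (successors). Their algorithm for $k_p$ tries all relevant completion times of the predecessors. Without weights, these times can be taken to be at most $k_p$, which shows that the problem is fixed-parameter tractable (FPT). With weights, a predecessor may have to wait for many heavier jobs, and their algorithm tries $n^{k_p}$ possibilities.

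Apart from \cite{bdm}, the closest work is that of Nederlof, Swennenhuis and W\k{e}grzycki on the makespan under $and$-constraints. They give an $\Os(169^{c})$ algorithm, where $c\le\min\{k_p,k_s\}$ is the vertex cover number of the comparability graph \cite{nsw22}. They also give an $\Os(2^{n-m})$ algorithm, which treats the jobs without successors separately and uses fast subset convolution \cite{nsw25}. In view of these algorithms, we claim no novelty for the makespan under pure $and$-constraints.

\subsection*{Our Contribution}
Our main result is that minimizing the weighted sum of completion times under generalized precedence constraints is FPT with respect to $k_p$, with a single-exponential running time. We also improve the dependence on the parameter in both FPT theorems of \cite{bdm}. The following table compares our bounds with those of \cite{bdm}, which are the best that we know of for these problems. The notation $\Os$ hides factors polynomial in the input size, and all algorithms are deterministic.

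\begin{center}
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lllll}
\hline
Constraints & Objective & B\"using et al. & This paper & \\
\hline
generalized & $\sum_j w_jC_j$ & $\mathcal{O}(n^{k_p+2}m)$ & $\Os(4^{k_p})$ & Thm.~\ref{thm:weighted}\\
generalized & $C_{max}$, $\sum_j C_j$ & $\Os(k_p^{k_p})$ & $\Os(2^{k_p})$ & Thm.~\ref{thm:unweighted}\\
\emph{and+or} & $C_{max}$, $\sum_j C_j$ & $\Os(k_s^{k_s}2^{k_s^2})$ & $\Os(4^{k_s})$ & Thm.~\ref{thm:succ}\\
$and$ & $\sum_j w_jC_j$ & not treated & $\Os(4^{k_s})$ & Thm.~\ref{thm:succweighted}\\
\emph{and+or} & $\sum_j w_jC_j$ & not treated & $\Os(k_s^{\mathcal{O}(k_s)})$ & Thm.~\ref{thm:succweighted}\\
\hline
\end{tabular}
\end{center}

For polynomially bounded integer weights, fast matrix multiplication lowers the base in the first row to $3.58$ (Proposition~\ref{prop:mm}).

We complement the algorithms for $k_p$ by limits on further progress. The base $2$ in the second row is optimal for deterministic algorithms that access the formulas only by evaluating them. Any algorithm with a smaller base would decide the satisfiability of arbitrary formulas on $\nu$ variables in time $\Os((2-\delta)^\nu)$ for some $\delta>0$ (Proposition~\ref{prop:lower2}). With weights, a base below $3$ would have the same consequence for CNF formulas of unbounded clause width, even on one machine (Theorem~\ref{thm:lower3}). We state these reductions as implications and assume no complexity hypothesis. In particular, we do not use the Exponential Time Hypothesis, a refutation of which has been announced \cite{eth}.

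Several of our tools come from earlier work. Splitting a schedule at the job of lowest priority is the method of Baptiste \cite{baptiste} for equal-length jobs with fixed release dates. In our problem the release dates depend on the schedule, and we apply the split to intervals in the lattice of predecessor sets. Recording only the number of processed jobs without successors is an idea used in \cite{nsw25}. Our replacement for subset convolution (Lemma~\ref{lem:scan}) treats one element at a time, as the fast zeta transform does \cite{bhkk}, but in an order that depends on the current set. Encoding groups of variables by subsets of fixed size is standard, see Cygan et al.\ \cite{cygan}.

\section{Preliminaries}
\subsection*{Problem Definition}
We use the model of \cite{bdm}. An instance consists of a set $J$ of $n$ unit-time jobs, a number $m$ of machines, where we may assume $m\le n$, and non-negative integer weights $w_j$ encoded in binary. Each job $j$ has a formula $\psi_j$, built with $\land$ and $\lor$ from the variables $x_i$, $i\in J$, and the constant \emph{true}. For $U\subseteq J$ we write $U\models\psi_j$ if $\psi_j$ holds when exactly the variables of $U$ are true. This relation is monotone in $U$.

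If $x_i$ occurs in $\psi_j$, then $i$ is a \emph{predecessor of} $j$ and $j$ is a \emph{successor of} $i$. Let $J_p$ be the set of jobs that occur in some formula, and let $J_s$ be the set of jobs whose formula is not the constant \emph{true}. We put $k_p=|J_p|$ and $k_s=|J_s|$. Jobs outside $J_p$ are \emph{sinks}, and jobs outside $J_s$ are \emph{sources}.

A \emph{schedule} assigns a time slot $C_j\in\{1,2,\ldots\}$ to each job, with at most $m$ jobs per slot. It is \emph{feasible} if $\{i\mid C_i<C_j\}\models\psi_j$ for all $j$. The problem $\gen{\gamma}$ asks for a feasible schedule that minimizes $\gamma\in\{C_{max},\sum_jC_j,\sum_jw_jC_j\}$, where $C_{max}=\max_jC_j$. Its restriction to conjunctions and disjunctions is $\aor{\gamma}$.

\subsection*{Feasibility and full schedules}
By monotonicity, the existence of a feasible schedule can be tested greedily in polynomial time. We therefore assume that input instances are feasible. Deleting an empty slot preserves feasibility and increases none of the objectives, so some optimal schedule has makespan at most $n$.

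A schedule of $mT$ jobs is \emph{full} if it processes $m$ jobs in each of the slots $1,\ldots,T$. To \emph{pad} an instance, we put $T=n$ and add $mn-n$ jobs of weight $0$ that are both sinks and sources. This changes neither $k_p$ nor $k_s$. The minimum of $\sum_jw_jC_j$ over the feasible full schedules of the padded instance equals the optimum of the original instance.

\subsection*{Counting completed jobs}
Consider a schedule within the slots $1,\ldots,T$ that completes $y_t$ jobs by time $t$. Then $\sum_jC_j=\sum_{t=0}^{T-1}(n-y_t)$. We define the \emph{charge} of slot $t+1$ as $n-y_t$ if $\gamma=\sum_jC_j$, and as $1$ if $\gamma=C_{max}$. For both objectives, a feasible schedule of minimum total charge, taken over all $T$, is optimal.

\section{Parameterization by the number of predecessors}
For a set $S$ of predecessors, let $A(S)$ be the set of predecessors $j$ with $S\models\psi_j$, and let $R(S)$ be the set of sinks $j$ with $S\models\psi_j$. Both maps are monotone. We begin with the weighted objective. The difficulty is that a partial schedule leaves some jobs of $R(S)$ unprocessed, and that it matters which ones. We avoid storing this set by using subproblems whose sinks are determined by two nested sets of predecessors and a weight threshold.

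Consider an instance with $mT$ jobs. We add a root job $o$ of weight $0$ with formula \emph{true}, to be processed alone in an extra slot $0$, and we replace every other $\psi_j$ by $\psi_j\land x_o$. The set of predecessors is now $K=J_p\cup\{o\}$. We number the sinks $1,\ldots,r$ so that $w_1\ge\dots\ge w_r$. Then
\[
A(\emptyset)=\{o\},\qquad R(\emptyset)=\emptyset,\qquad R(K)=\{1,\ldots,r\}.
\]
We regard a full schedule as a list with positions $0,1,\ldots,mT$, where position $c$ belongs to slot $\lceil c/m\rceil$. Let $G$ be the acyclic directed multigraph with nodes $(S,c)$, where $S\subseteq K$ and $-1\le c\le mT$, and with two kinds of arcs between these nodes.
\begin{itemize}
\item A \emph{block arc} leads from $(S,c)$ to $(S\cup X,c+|X|)$ if $X\subseteq A(S)\setminus S$, $1\le|X|\le m$, and $m$ divides $c+|X|$. It costs $\frac{c+|X|}{m}\sum_{j\in X}w_j$.
\item For each $q\in R(S)$, a \emph{sink arc} with \emph{label} $q$ leads from $(S,c-1)$ to $(S,c)$. It costs $w_q\lceil c/m\rceil$.
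\end{itemize}
For $0\le q\le r$, a path from $(S,c)$ to $(S',c')$ is a \emph{$q$-path} if its labels are exactly the elements of
\[
\bigl(R(S')\setminus R(S)\bigr)\cap\{1,\ldots,q\},
\]
each occurring once. For $S\subseteq S'$ and $c\le c'$, let $F_q(S,c;S',c')$ be the minimum cost of such a path, or $\infty$ if there is none.

\begin{lemma}\label{lem:paths}
Every feasible full schedule yields an $r$-path from $(\emptyset,-1)$ to $(K,mT)$ of cost $\sum_jw_jC_j$. Conversely, every such path yields a feasible full schedule whose objective value is the cost of the path.
\end{lemma}

\begin{proof}
Given a schedule, go through its slots in order. In each slot, take one sink arc for each sink, followed by one block arc for the predecessors of the slot, if there are any. At the tail of each of these arcs, $S$ is the set of predecessors in earlier slots. Hence the arcs exist by feasibility. Every sink occurs once as a label, and the costs agree.

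Conversely, let an $r$-path be given. It starts with the block $\{o\}$. Assign the jobs of each arc to the positions that the arc covers. Every job receives one position and every position receives one job. A block lies within a single slot and contains the last position of that slot. Thus, if an arc has tail $(S,c)$, all jobs of $S$ lie in strictly earlier slots than the jobs of the arc. The latter belong to $A(S)$ or $R(S)$, so the schedule is feasible. Again the costs agree.
\end{proof}

\begin{lemma}\label{lem:split}
Let $1\le q\le r$. If $q\notin R(S')\setminus R(S)$, then $F_q(S,c;S',c')=F_{q-1}(S,c;S',c')$. Otherwise,
\begin{equation}\label{eq:split}
F_q(S,c;S',c')=\min_{U,d}\Bigl(F_{q-1}(S,c;U,d-1)+w_q\lceil d/m\rceil+F_{q-1}(U,d;S',c')\Bigr),
\end{equation}
where the minimum ranges over $S\subseteq U\subseteq S'$ with $q\in R(U)$ and over $c<d\le c'$.
\end{lemma}

\begin{proof}
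In the first case, the $q$-paths and the $(q-1)$-paths between the two nodes coincide. Let now $q\in R(S')\setminus R(S)$. For $S\subseteq U\subseteq S'$, the set $R(S')\setminus R(S)$ is the disjoint union of $R(U)\setminus R(S)$ and $R(S')\setminus R(U)$. Joining two $(q-1)$-paths as in \eqref{eq:split} by an arc with label $q$ therefore gives a $q$-path. This proves ``$\le$''.

For ``$\ge$'', we may assume that a $q$-path exists. Among the cheapest ones, choose one whose arc with label $q$, say from $(U,d-1)$ to $(U,d)$, has the largest $d$. Suppose that a label $a\in R(U)$ occurs on a later arc, from $(U',d'-1)$ to $(U',d')$. We can exchange the two labels, because $a\in R(U)$ and $q\in R(U)\subseteq R(U')$. Since $a<q$, the cost changes by
\[
(w_q-w_a)\bigl(\lceil d'/m\rceil-\lceil d/m\rceil\bigr)\le0.
\]
This contradicts the choice of the path. Hence no label after $q$ lies in $R(U)$. On the other hand, every label before $q$ lies in $R(U)$ by monotonicity. So the parts of the path before and after the arc with label $q$ are both $(q-1)$-paths.
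\end{proof}

The algorithm {\sc alg-split} first computes $F_0$. We have $F_0(S,c;S',c)=0$ if $S=S'$, and $F_0(S,c;S',c)=\infty$ otherwise. For $c<c'$, considering the last arc gives
\begin{equation}\label{eq:base}
F_0(S,c;S',c')=\min_{S\subseteq U\subseteq S',\ c\le d<c'}\bigl(F_0(S,c;U,d)+B(U,d;S',c')\bigr),
\end{equation}
where $B(U,d;S',c')$ is the cost of the block arc from $(U,d)$ to $(S',c')$, or $\infty$ if there is none. The algorithm then computes $F_1,\ldots,F_r$ by Lemma~\ref{lem:split}. Finally, it traces back a path attaining $F_r(\emptyset,-1;K,mT)$ and returns the associated schedule.

\begin{theorem}\label{thm:weighted}
Given an instance with $mT$ jobs, {\sc alg-split} finds in time $\Os(4^{k_p})$ a feasible full schedule that minimizes $\sum_jw_jC_j$ among all such schedules, if one exists. Consequently, $\gen{\sum_jw_jC_j}$ can be solved in time $\Os(4^{k_p})$.
\end{theorem}

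\begin{proof}
Correctness follows from Lemmas~\ref{lem:paths} and~\ref{lem:split}. The terms in \eqref{eq:split} and \eqref{eq:base} are indexed by a chain $S\subseteq U\subseteq S'\subseteq K$ and by the integers $q,c,d,c'$. There are $4^{k_p+1}$ chains and polynomially many choices for the integers. Each term takes polynomial time, since all finite values are at most $(mT+1)T\max_jw_j$. For the second statement, apply the algorithm to the padded instance.
\end{proof}

For small weights, the recurrences can be evaluated faster than term by term. Let $\omega$ be the exponent of matrix multiplication over $\mathbb{Q}$. The bound $\omega\le9/4$ is due to OpenAI \cite{omega}; see Pass \cite[Corollary~4.4]{pass} for the statement over $\mathbb{Q}$.

\begin{proposition}\label{prop:mm}
Fix $\omega'$ with $\omega<\omega'\le3$. If all weights are integers bounded by $W\ge1$, then $\gen{\sum_jw_jC_j}$ can be solved in time $\Os\bigl((8+2^{\omega'})^{k_p/2}\,W\bigr)$. For $\omega'=2.26$, this is $\Os(3.58^{k_p}W)$.
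\end{proposition}

The proof is given in Appendix~\ref{app:mm}.

\medskip
We turn to $\gamma\in\{C_{max},\sum_jC_j\}$ and return to the original instance, without root or padding. Write $k=k_p$. Now only the number of processed sinks matters, so one set $S\subseteq J_p$ and a counter describe a partial schedule. In the next slot, $S$ may grow to a set $S'$ with $S\subseteq S'\subseteq A(S)$, and there can be $3^k$ such pairs. We would like to add the jobs of $S'\setminus S$ one at a time without remembering $S$. The risk is that a job is enabled by another job of the same slot. We avoid this by choosing the order suitably.

Call $S\subseteq J_p$ \emph{accessible} if it has an ordering $s_1,s_2,\ldots$ with $s_i\in A(\{s_1,\ldots,s_{i-1}\})$ for all $i$. Fix a linear order on $J_p$. The \emph{scan} of a set $U\subseteq J_p$ is the sequence $e_1,e_2,\ldots$ in which $e_i$ is the smallest element of
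\[
A\bigl(U\cap\{e_1,\ldots,e_{i-1}\}\bigr)\setminus\{e_1,\ldots,e_{i-1}\}.
\]
The scan ends when this set is empty. Let $H$ be the digraph with nodes $(U,i)$, where $U\subseteq J_p$ and $0\le i\le k$. For $i\ge1$, the node $(U,i)$ has an arc to $(U,i-1)$. If the scan of $U$ has an $i$-th entry $e$ and $e\notin U$, it also has an arc to $(U\cup\{e\},i-1)$.

\begin{lemma}\label{lem:scan}
Let $S$ be accessible. Then $H$ contains a path from $(S,k)$ to $(S',0)$ if and only if $S\subseteq S'\subseteq A(S)$.
\end{lemma}

\begin{proof}
Let $e_1,\ldots,e_\ell$ be the scan of $S$ and let $L$ be the set of its entries. Monotonicity gives $L\subseteq A(S)$, and the stopping rule gives $A(S\cap L)\subseteq L$. Take an ordering $s_1,s_2,\ldots$ of $S$ as in the definition of accessibility. If $s_1,\ldots,s_{i-1}\in L$, then $s_i\in A(S\cap L)\subseteq L$. By induction $S\subseteq L$, and therefore $L=A(S)$.

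We claim that $(U,i)$ is reachable from $(S,k)$ exactly if $U=S\cup X$ for some $X\subseteq\{e_{i+1},\ldots,e_\ell\}$. This holds for $i=k$. Assume it for some $i\ge1$, and let $(U,i)$ be reachable. If $i>\ell$, then $U=S$, and the only outgoing arc leads to $(S,i-1)$. If $i\le\ell$, then $U$ and $S$ agree on $\{e_1,\ldots,e_{i-1}\}$. The scan of $U$ therefore also starts with $e_1,\ldots,e_i$, and the out-neighbours of $(U,i)$ are $(U,i-1)$ and $(U\cup\{e_i\},i-1)$. In both cases the claim follows for $i-1$. The case $i=0$ is the lemma.
\end{proof}

The algorithm {\sc alg-scan} builds a digraph with \emph{main nodes} $[S,z]$ and \emph{inner nodes} $(U,i,z,\mu)$. Here $S\subseteq J_p$, the pair $(U,i)$ is a node of $H$, the number $z\in\{0,\ldots,n-k\}$ counts processed sinks, and $\mu\in\{0,\ldots,m\}$ counts the machines in use. The arcs are as follows.
\begin{enumerate}
\item From $[S,z]$ there is an arc to $(S,k,z',z'-z)$ whenever $z\le z'\le\min\{|R(S)|,z+m\}$. Its length is the charge of a slot that follows $|S|+z$ completed jobs.
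\item Between inner nodes, the arcs follow those of $H$ and have length $0$. An arc that adds a job increases $\mu$ by one and exists only if $\mu<m$.
\item From $(U,0,z,\mu)$ there is an arc of length $0$ to $[U,z]$.
\end{enumerate}
The algorithm computes a shortest path from $[\emptyset,0]$ to $[J_p,n-k]$.

\begin{theorem}\label{thm:unweighted}
For $\gamma\in\{C_{max},\sum_jC_j\}$, {\sc alg-scan} solves $\gen{\gamma}$ in time $\Os(2^{k_p})$.
\end{theorem}

\begin{proof}
A \emph{profile} is a sequence $(S_t,z_t)_{t=0}^T$ from $(\emptyset,0)$ to $(J_p,n-k)$ such that, for all $t<T$,
\[
S_t\subseteq S_{t+1}\subseteq A(S_t),\quad z_t\le z_{t+1}\le|R(S_t)|,\quad |S_{t+1}\setminus S_t|+z_{t+1}-z_t\le m.
\]
A feasible schedule gives a profile: let $S_t$ be the set of predecessors and $z_t$ the number of sinks completed by time $t$. Conversely, given a profile, fill slot $t+1$ with $S_{t+1}\setminus S_t$ and with any $z_{t+1}-z_t$ unprocessed jobs of $R(S_t)$. This is possible because at least $|R(S_t)|-z_t$ such jobs exist. The resulting schedule is feasible and completes $|S_t|+z_t$ jobs by time $t$.

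The empty set is accessible. If $S$ is accessible and $S\subseteq S'\subseteq A(S)$, then so is $S'$. By Lemma~\ref{lem:scan} and induction, the sequences of main nodes on walks from $[\emptyset,0]$ to $[J_p,n-k]$ are thus exactly the profiles. The length of a walk is the total charge, so a shortest path gives an optimal schedule. The digraph has $\Os(2^k)$ nodes and arcs, and the arcs leaving a node can be listed in polynomial time.
\end{proof}

It is natural to ask how far the bases in Theorems~\ref{thm:weighted} and~\ref{thm:unweighted} can be lowered. We start with the unweighted objectives. Note that {\sc alg-scan} uses the formulas only to determine $J_p$ and to answer queries of the form ``$U\models\psi_j$?''.

\begin{proposition}\label{prop:lower2}
Let $\gamma\in\{C_{max},\sum_jC_j\}$ and consider $\gen{\gamma}$ with $k_s=1$.
\begin{enumerate}
\item For every odd $k_p\ge3$, a deterministic algorithm that is given $J$, $J_p$ and $m$, and accesses the formulas only by such queries, needs $\binom{k_p}{(k_p+1)/2}=\Omega(2^{k_p}/\sqrt{k_p})$ queries in the worst case.
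\item Let $c>1$. If the problem can be solved in time $\Os(c^{k_p})$, then for every $\varepsilon>0$ the satisfiability of $\{\land,\lor,\lnot\}$-formulas on $\nu$ variables can be decided in time $\Os((c+\varepsilon)^\nu)$.
\end{enumerate}
\end{proposition}

\begin{proof}
In both parts there are $m$ machines, $2m-1$ sources, which form $J_p$, and one further job $e$. Every schedule has $C_{max}\ge2$ and $\sum_jC_j\ge3m$. Either bound is attained by a feasible schedule if and only if some set of $m$ sources satisfies $\psi_e$.

For the first part, let $\psi_e$ state that at least $m+1$ sources are completed. Suppose that the algorithm does not query some $m$-set $X$ of sources. The formula $\psi_e\lor\bigwedge_{i\in X}x_i$ differs from $\psi_e$ only at $X$. The algorithm returns the same schedule for both formulas, and this schedule is not optimal for the second one.

For the second part, let $\varphi$ be a formula, where we may assume that only variables are negated. Fix a constant $h$ and put $a=\lfloor\log_2\binom{2h}{h}\rfloor$. Split the variables into $s=\lceil\nu/a\rceil$ groups of size at most $a$. For each group, create $2h$ sources and fix a surjection from their $h$-subsets onto the assignments of the group. For a literal $\ell$ of the group, put
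\begin{equation}\label{eq:literal}
\widehat{\ell}=\bigvee_{X}\ \bigwedge_{i\in X}x_i,
\end{equation}
where $X$ ranges over the subsets whose assignment satisfies $\ell$. Let $\widehat\varphi$ arise from $\varphi$ by replacing each $\ell$ by $\widehat\ell$. Let $\theta$ state that at least $h$ jobs of every group are completed. Both formulas are monotone and have polynomial size. Add one more source $u$, and put $m=hs+1$ and $\psi_e=x_u\land\theta\land\widehat\varphi$.

An $m$-set satisfies $\psi_e$ if and only if it consists of $u$ and exactly $h$ jobs of each group, and the assignment it encodes satisfies $\varphi$. So an optimal schedule reveals whether $\varphi$ is satisfiable. Finally, $k_p=2hs+1\le(2h/a)\nu+2h+1$, and $2h/a\to1$ as $h\to\infty$.
\end{proof}

The table of {\sc alg-split} is indexed by pairs $S\subseteq S'$, of which there are $\Theta(3^{k_p})$. With weights, the objective can test a joint condition on both sets of such a pair. This leads to the following reduction, which is proved in Appendix~\ref{app:lower3}.

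\begin{theorem}\label{thm:lower3}
Let $c>1$. Suppose that $\gen{\sum_jw_jC_j}$ with one machine and weights encoded in unary can be solved in time $\Os(c^{k_p})$. Then, for every $\varepsilon>0$, the satisfiability of CNF formulas with $\nu$ variables and unbounded clause width can be decided in time $\Os((c^{\log_32}+\varepsilon)^\nu)$. If $c<3$ and $\varepsilon$ is small, this base is less than $2$.
\end{theorem}

\section{Parameterization by the number of successors}
With respect to $k_s$, the problem is $W[1]$-hard for formulas in disjunctive normal form and para-$\mathcal{NP}$-hard for formulas in conjunctive normal form \cite{bdm}. In this section we therefore consider \emph{and+or}-constraints. We may assume that no constant occurs in a non-trivial formula. We partition $J_s$ into the set $J_s^{and}$ of $and$-jobs, whose formulas are conjunctions, and the set $J_s^{or}$ of $or$-jobs, whose formulas are disjunctions. Let $V=J\setminus J_s$ be the set of sources. For $S\subseteq J_s$, let $N(S)$ be the set of sources that are predecessors of some $and$-job in $S$. For $U\subseteq J$, let $\Gamma(U)$ be the set of $or$-jobs with a predecessor in $U$.

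A source that is processed early to enable an $or$-job may be needed later by several $and$-jobs. The algorithm of \cite{bdm} guesses a set of successors for each such source, which causes the factor $2^{k_s^2}$. We show that it is enough to know the first $and$-job that needs the source, and to count how many sources wait for each $and$-job.

A \emph{token} is a pair $(v,a)$, where $v\in V$ and the \emph{tag} $a$ is either an $and$-job with predecessor $v$ or the symbol $*$. For a set $Y$ of tokens, $V(Y)$ denotes the set of their first components.

\begin{definition}
A \emph{plan} consists of sets $\emptyset=S_0\subseteq\dots\subseteq S_T=J_s$, integers $0=z_0\le\dots\le z_T=|V|$ and token sets $\emptyset=Y_{-1}\subseteq Y_0\subseteq\dots\subseteq Y_{T-1}$ such that, for $0\le t<T$:
\begin{enumerate}
\item[(P1)] $|S_{t+1}\setminus S_t|+z_{t+1}-z_t\le m$.
\item[(P2)] Every $and$-job in $S_{t+1}$ has all its predecessors in $S_t\cup V$, and every $or$-job in $S_{t+1}$ lies in $\Gamma(S_t\cup V(Y_t))$.
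\item[(P3)] $|N(S_{t+1})|+|\{(v,a)\in Y_t\mid a\notin S_{t+1}\}|\le z_t$.
\item[(P4)] Starting from $Y=Y_{t-1}$, the tokens of $Y_t\setminus Y_{t-1}$ can be added to $Y$ one by one so that each addition strictly enlarges $\Gamma(S_t\cup V(Y))$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:plans}
Let $y_0,\ldots,y_T$ be integers with $y_T=n$. Some feasible schedule completes exactly $y_t$ jobs by time $t$ for all $t$ if and only if some plan has $|S_t|+z_t=y_t$ for all $t$. Given such a plan, the schedule can be constructed in polynomial time.
\end{lemma}

\begin{proof}
Given a plan, put $Z_t=N(S_{t+1})\cup V(Y_t)$. A token $(v,a)$ with $a\in S_{t+1}$ has $v\in N(S_{t+1})$, so (P3) implies $|Z_t|\le z_t$. The sets $Z_t$ are nested, so we can order $V$ such that each of them is a prefix. In slot $t+1$, process $S_{t+1}\setminus S_t$ and the sources at places $z_t+1,\ldots,z_{t+1}$ of this order. By (P1), this is a schedule. All jobs of $S_t\cup Z_t$ are completed by time $t$, so it is feasible by (P2).

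Given a feasible schedule, let $S_t$ and $V_t$ be the sets of successors and sources completed by time $t$, and put $z_t=|V_t|$. Then (P1) holds. To obtain $Y_t$, start from $Y=Y_{t-1}$. While some $v\in V_t$ has $\Gamma(\{v\})\not\subseteq\Gamma(S_t\cup V(Y))$, add the token $(v,a)$, where $a$ is an earliest $and$-job with predecessor $v$, or $a=*$ if there is none. This ensures (P4). At the end, $\Gamma(S_t\cup V(Y_t))=\Gamma(S_t\cup V_t)$, so (P2) follows from feasibility.

It remains to check (P3). The tokens of $Y_t$ have distinct first components, all of which lie in $V_t$. If $(v,a)\in Y_t$ and $a\notin S_{t+1}$, then $v\notin N(S_{t+1})$ by the choice of $a$. Feasibility gives $N(S_{t+1})\subseteq V_t$. Hence the left-hand side of (P3) counts distinct elements of $V_t$.
\end{proof}

The algorithm {\sc alg-tokens} searches for a plan slot by slot, without storing the tokens. It stores the current set $S$, the current number $z$, the set $D=\Gamma(S_t\cup V(Y))$ of enabled $or$-jobs, and the number $\tau(a)$ of tokens with tag $a$ for each $a\in(J_s^{and}\setminus S)\cup\{*\}$. Initially the sets are empty and the numbers are zero. Fix an order of $J_s^{and}$ in which every job comes \emph{before} its predecessors in $J_s^{and}$. Such an order exists because the instance is feasible. One slot consists of the following choices.
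\begin{enumerate}
\item Repeat any number of times: choose a token $(v,a)$ with $\Gamma(\{v\})\not\subseteq D$, add $\Gamma(\{v\})$ to $D$, and increase $\tau(a)$ by one unless $a\in S$.
\item Go through the $and$-jobs in the fixed order. A job $a\notin S$ may be added to $S$ if all its predecessors lie in $S\cup V$. In that case, delete the entry $\tau(a)$.
\item Go through the $or$-jobs. A job of $D\setminus S$ may be added to $S$.
\item Continue only if $|N(S)|+\sum_a\tau(a)\le z$ and the number $\mu$ of jobs added in Steps 2 and 3 is at most $m$. Increase $z$ by any amount between $0$ and $\min\{m-\mu,|V|-z\}$, and add $\Gamma(S)$ to $D$.
\end{enumerate}
A \emph{state} consists of $(S,D,\tau,z)$, the counter $\mu$ and the current place in these instructions. Each elementary choice is an arc between states. Entering a slot is an arc whose length is the charge of the slot, which is determined by $|S|+z$. All other arcs have length $0$. The algorithm generates the reachable states and finds a shortest path to a state at the end of a slot with $S=J_s$ and $z=|V|$.

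\begin{theorem}\label{thm:succ}
For $\gamma\in\{C_{max},\sum_jC_j\}$, {\sc alg-tokens} solves $\aor{\gamma}$ in time $\Os(4^{k_s})$.
\end{theorem}

\begin{proof}
Consider slot $t+1$. Step 1 permits exactly the token sets $Y_t$ that satisfy (P4). In particular, no token is chosen twice. When Step 2 examines a job $a$, no predecessor of $a$ has been added in this slot: its $and$-predecessors come later in the order, and $or$-jobs are added only in Step 3. Hence Steps 2 and 3 permit exactly the sets $S_{t+1}$ that satisfy (P2). Step 4 enforces (P3) and (P1). The walks to a final state thus describe exactly the plans, and the length of a walk is the total charge. By Lemma~\ref{lem:plans}, a shortest path gives an optimal schedule.

We now count the reachable states. Each of them has $S\cap J_s^{or}\subseteq D$. Moreover, $\sum_a\tau(a)\le|D|$, since every token enlarges $D$. Put $x=|J_s^{and}\setminus S|$ and $y=|D|$. The number of possible restrictions of $\tau$ to $J_s^{and}\setminus S$ is at most
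\[
\binom{x+y}{x}\le3^x\,(3/2)^y,
\]
where the inequality follows by expanding $(\frac13+\frac23)^{x+y}$. Given $D$, there are $2^y$ choices for $S\cap J_s^{or}$. So the number of choices for $S$, $D$ and this restriction of $\tau$ is at most
\[
\Bigl(\sum_{X\subseteq J_s^{and}}3^{|X|}\Bigr)\Bigl(\sum_{D\subseteq J_s^{or}}2^{|D|}(3/2)^{|D|}\Bigr)=4^{|J_s^{and}|}\cdot4^{|J_s^{or}|}=4^{k_s}.
\]
The other components of a state, including $\tau(*)$, take polynomially many values. The arcs leaving a state can be listed in polynomial time.
\end{proof}

Finally, we transfer Theorem~\ref{thm:weighted} to the parameter $k_s$. As in \cite{bdm}, we pass from \emph{and+or}-constraints to $and$-constraints by selecting one predecessor for each $or$-job.

\begin{theorem}\label{thm:succweighted}
$\aor{\sum_jw_jC_j}$ can be solved in time $\Os(k_s^{\mathcal{O}(k_s)})$. If every formula is a conjunction, time $\Os(4^{k_s})$ suffices.
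\end{theorem}

\begin{proof}
Assume first that every formula is a conjunction. Pad the instance to $mT$ jobs, reverse all precedence relations, and use the weights $w'_j=w_{max}-w_j\ge0$, where $w_{max}=\max_jw_j$. The new instance has $k_s$ predecessors. The map $C'_j=T+1-C_j$ is a bijection between the feasible full schedules of the two instances, and
\[
\sum_jw'_jC'_j=(T+1)\sum_jw'_j-w_{max}\sum_jC_j+\sum_jw_jC_j.
\]
All full schedules have the same value of $\sum_jC_j$. The two objectives therefore differ by a constant, and Theorem~\ref{thm:weighted} applies.

Now allow $or$-jobs. A \emph{selection} $f$ maps each $or$-job to one of its predecessors. Let $I_f$ be the instance in which each $or$-job $j$ has the formula $x_{f(j)}$. A schedule is feasible if and only if it is feasible for some $I_f$. Number the sources by non-increasing weight. Consider the pairs of an optimal schedule $(C_j)_j$ and a selection $f$ such that the schedule is feasible for $I_f$. Choose a pair that minimizes the sum of the numbers of $f(j)$, taken over the $or$-jobs $j$ with $f(j)\in V$. Let $\sigma$ be an order of $J_s$ by non-decreasing completion time. For $v\in V$, let $a_\sigma(v)$ be the first $and$-job in $\sigma$ with predecessor $v$, or $*$ if there is none.

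Let $v\in V$ with $f^{-1}(v)\ne\emptyset$. We claim that $v$ has the smallest number among the sources $v'$ that are predecessors of all jobs in $f^{-1}(v)$ and satisfy $a_\sigma(v')=a_\sigma(v)$. Suppose that such a source $v'$ has a smaller number, so that $w_{v'}\ge w_v$. Change $f$ so that the jobs of $f^{-1}(v)$ select $v'$. If $C_{v'}\le C_v$, the schedule is feasible for the new selection. If $C_{v'}>C_v$, also exchange $v$ and $v'$ in the schedule. This does not increase the objective. Both jobs are sources, $v'$ moves to the earlier slot of $v$, and $v$ is no longer selected. If $v$ has $and$-successors, it still precedes them, because $v'$ preceded the earliest of them, namely $a_\sigma(v)$. So the new schedule is feasible for the new selection. Both cases contradict the choice of the pair.

By the claim, $f$ can be computed from the following data: the order $\sigma$, the values of $f$ that lie in $J_s$, the partition of the other $or$-jobs into the sets $f^{-1}(v)$, and the value $a_\sigma(v)$ for each part. There are at most $k_s!\,(2k_s)^{k_s}(k_s+1)^{k_s}$ possibilities for these data. For each one that yields a selection $f$ with $I_f$ feasible, we solve $I_f$ by the first part of the proof. We return the best schedule found.
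\end{proof}

\section{Summary and Outlook}
For unit-time jobs with generalized precedence constraints, all three objectives can be minimized in time single-exponential in the number of predecessors. In particular, the weighted sum of completion times is FPT for this parameter. Under \emph{and+or}-constraints, all three objectives are also FPT for the number of successors, and the unweighted ones admit a single-exponential algorithm.

Three questions remain open. First, there is a gap for the weighted objective between the base $3$ of Theorem~\ref{thm:lower3} and our bases $4$ and, for small weights, $3.58$. Second, we do not know whether the base $4$ in Theorem~\ref{thm:succ} can be lowered. Third, it is open whether the weighted objective under \emph{and+or}-constraints admits an algorithm with running time $\Os(2^{\mathcal{O}(k_s)})$.

\appendix
\section{Proofs}

\subsection{Small weights}\label{app:mm}

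\begin{proof}[Proof of Proposition~\ref{prop:mm}]
Fix $q,c,d,c'$ in \eqref{eq:split}, or $c,d,c'$ in \eqref{eq:base}. The minimization over $U$ then has the form
\[
h(S,S')=\min_{S\subseteq U\subseteq S'}\bigl(f(S,U)+g(U,S')\bigr)\qquad\text{for all }S\subseteq S'\subseteq K,
\]
where $f$ and $g$ are already known. The condition $q\in R(U)$ is imposed by setting $f(S,U)=\infty$ when it fails. So {\sc alg-split} needs polynomially many such products and $\Os(3^{k_p})$ further time.

The finite values of $f$ and $g$ are integers between $0$ and $M=(mT+1)TW$. Put $\zeta=2^{|K|+1}$. Let $\tilde f$ and $\tilde g$ arise by replacing each finite value $x$ by $\zeta^{M-x}$ and $\infty$ by $0$. The sum
\begin{equation}\label{eq:ring}
\sum_{S\subseteq U\subseteq S'}\tilde f(S,U)\,\tilde g(U,S')
\end{equation}
has fewer than $\zeta$ terms. It is zero if $h(S,S')=\infty$. Otherwise, its leading digit in base $\zeta$ is at position $2M-h(S,S')$. It thus suffices to compute the sums \eqref{eq:ring}.

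We reduce this task to matrix products by halving the ground set, as Koivisto and R\"oysk\"o \cite{koivisto} do for a different transform. Partition $K$ into $K_1$ and $K_2$, with sizes $k_1$ and $k_2$ that differ by at most one. Classify the chains $S\subseteq U\subseteq S'$ by
\[
Y=U\cap K_1,\qquad Z=S\cap K_2,\qquad Z'=S'\cap K_2.
\]
Within one class, the following three sets can be chosen independently: $S\cap K_1\subseteq Y$, the set $U\cap K_2$ between $Z$ and $Z'$, and $S'\cap K_1\supseteq Y$. The first two determine $\tilde f(S,U)$, and the last two determine $\tilde g(U,S')$. The contribution of the class to \eqref{eq:ring} is therefore the product of a $2^{d_1}\times2^{d_2}$ matrix and a $2^{d_2}\times2^{d_3}$ matrix, where $d_1=|Y|$, $d_2=|Z'\setminus Z|$ and $d_3=k_1-|Y|$.

Put $\eta=3-\omega'$. Cutting the matrices into squares of side $2^{\min_i d_i}$, we compute this product with
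\[
\mathcal{O}\bigl(2^{d_1+d_2+d_3}\,(2^{-\eta d_1}+2^{-\eta d_2}+2^{-\eta d_3})\bigr)
\]
arithmetic operations. Let $\rho=2+2^{1-\eta}$. By the multinomial theorem,
\begin{align*}
\sum_Y2^{d_1+d_3}&=4^{k_1}, & \sum_Y2^{d_1+d_3-\eta d_i}&=\rho^{k_1}\quad(i=1,3),\\
\sum_{Z\subseteq Z'}2^{d_2}&=4^{k_2}, & \sum_{Z\subseteq Z'}2^{d_2-\eta d_2}&=\rho^{k_2}.
\end{align*}
The total number of operations is thus $\mathcal{O}(\rho^{k_1}4^{k_2}+4^{k_1}\rho^{k_2})=\mathcal{O}((4\rho)^{k_p/2})$, and $4\rho=8+2^{\omega'}$.

The square products are computed by applying one fixed rational bilinear algorithm recursively, to depth $\mathcal{O}(|K|)$. After clearing its denominators, all numbers are integers with $\mathcal{O}(|K|M)$ bits. With fast integer multiplication, each operation takes time $\Os(W)$. Finally, $8+2^{2.26}<12.8<3.58^2$.
\end{proof}

\subsection{The reduction for the weighted objective}\label{app:lower3}

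\begin{proof}[Proof of Theorem~\ref{thm:lower3}]
Let $\varphi$ be a CNF formula with $\nu$ variables and at least one clause. We construct a one-machine instance in which an optimal schedule processes $3\kappa$ code jobs in three runs of $\kappa$ jobs. The division into runs encodes an assignment, and the objective counts the clauses that this assignment falsifies.

\emph{Encoding.} Fix a large constant $h$ and put
\[
a=\Bigl\lfloor\log_2\tbinom{3h}{h}\Bigr\rfloor,\qquad b=\Bigl\lfloor\log_2\bigl(\tbinom{2h}{h}/(5h)\bigr)\Bigr\rfloor.
\]
By Stirling's formula, $(a+b)/(3h)\to\log_23$ as $h\to\infty$. Fix a surjection $f$ from the $h$-subsets of a $3h$-set onto $\{0,1\}^a$. Also fix a map $g$ from the $2h$-subsets to $\{0,1\}^b$ that takes every value on the supersets of each $h$-subset. Such a map exists. Indeed, a random map misses a given value on the supersets of a given $h$-subset with probability $(1-2^{-b})^{\binom{2h}{h}}\le\exp(-5h)$, and there are at most $2^{5h}$ pairs of a value and an $h$-subset.

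After adding unused variables, split the variables into $s=\lceil\nu/(a+b)\rceil$ groups, each with $a$ \emph{early} and $b$ \emph{late} variables. Give each group $3h$ \emph{code jobs}, which are sources, and put $\kappa=hs$. A pair $S\subseteq S'$ of sets of code jobs is \emph{balanced} if $S$ contains $h$ and $S'$ contains $2h$ jobs of each group. Applying $f$ to $S$ and $g$ to $S'$ in each group gives values for the early and the late variables, respectively. Every assignment arises from some balanced pair.

Define $\widehat\ell$ as in \eqref{eq:literal}, using $f$ and the $h$-subsets for early literals, and $g$ and the $2h$-subsets for late literals. For a clause $e$, let
\[
\alpha_e=\bigvee_\ell\widehat{\ell},\qquad\bar\alpha_e=\bigwedge_\ell\widehat{\lnot\ell},
\]
where $\ell$ ranges over the early literals of $e$. Define $\beta_e$ and $\bar\beta_e$ in the same way from the late literals. A set with exactly $h$ jobs per group satisfies exactly one of $\alpha_e,\bar\alpha_e$. A set with exactly $2h$ jobs per group satisfies exactly one of $\beta_e,\bar\beta_e$. A balanced pair falsifies $e$ if and only if $S\not\models\alpha_e$ and $S'\models\bar\beta_e$.

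\emph{The instance.} For $i=1,2,3$, let $\theta_i$ state that at least $ih$ code jobs of every group are completed. Add two \emph{anchors} $u$ and $u'$, with $\psi_u=\theta_2$ and $\psi_{u'}=\theta_3\land x_u$. For a formula $\chi$, put
\[
E(\chi)=(\theta_1\land\chi)\lor x_u,\qquad L(\chi)=(x_u\land\chi)\lor x_{u'}.
\]
If $\chi$ is an empty disjunction or conjunction, these formulas are simplified accordingly. For each clause $e$, create three \emph{levels}. Each of them consists of six \emph{test jobs} with the formulas
\[
\theta_1,\qquad E(\alpha_e),\quad E(\bar\alpha_e),\qquad L(\beta_e),\quad L(\bar\beta_e),\qquad x_{u'}.
\]
In the first level of $e$, we \emph{mark} the jobs with formulas $E(\alpha_e)$ and $L(\bar\beta_e)$. In the second we mark the job with $E(\bar\alpha_e)$, and in the third the job with $L(\beta_e)$.

Number all levels $1,\ldots,\Lambda$. Let $n$ be the number of jobs and put $W=(2\Lambda+1)n^2+1$. Code jobs have weight $0$, and anchors have weight $(2\kappa+1)W$. A test job of level $\lambda$ has weight $2W+2\lambda$, plus $1$ if it is marked. The instance has polynomial size even with unary weights, and $k_p=3\kappa+2$.

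\emph{The shape of optimal schedules.} We may restrict attention to feasible schedules without idle time. Their objective value is $W\Phi+\Psi$, where $0\le\Psi<W$ and
\[
\Phi=2\sum_{j\text{ test}}C_j+(2\kappa+1)(C_u+C_{u'}).
\]
An optimal schedule therefore minimizes $\Phi$. Among the non-test jobs, $u'$ is the last one, and $u$ has some rank $p\ge2\kappa+1$. For a test job $j$, let $t_j$ be the number of non-test jobs before $j$, and let $d_j$ be the number of anchors after $j$. Then
\[
\sum_{j\text{ test}}C_j=\binom{6\Lambda+1}{2}+\sum_jt_j,\qquad C_u+C_{u'}=p+3\kappa+2+\sum_jd_j.
\]
Up to an additive constant, $\Phi$ thus equals $(2\kappa+1)p+\sum_j\xi_j$, where
\[
\xi_j=2t_j+(2\kappa+1)d_j-(6\kappa+2)=
\begin{cases}
2(t_j-\kappa)&\text{if }d_j=2,\\
1+2(t_j-2\kappa-1)&\text{if }d_j=1,\\
2&\text{if }d_j=0.
\end{cases}
\]
In the first case $t_j\ge\kappa$, because $\theta_1$ must hold. In the second case $t_j\ge2\kappa+1$, because $j$ follows $u$. Let \emph{batch 1}, \emph{batch 2} and \emph{batch 3} consist of the test jobs with $\xi_j=0$, with $\xi_j=1$ and with $d_j=0$, respectively.

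If batch 1 is non-empty, the code jobs before it form a set $S$ with exactly $h$ jobs per group. So at most one of the two $E$-jobs of a level lies in batch 1. Their $\xi$-values sum to at least $1$, with equality exactly if one is in batch 1 and the other in batch 2. If batch 2 is non-empty, the code jobs before it form a set $S'$ with exactly $2h$ jobs per group. So at most one of the two $L$-jobs of a level lies in batch 2. Both $L$-jobs follow $u$. Their $\xi$-values therefore sum to at least $3$, with equality exactly if one is in batch 2 and the other in batch 3. The job with formula $\theta_1$ has $\xi_j\ge0$, and the job with formula $x_{u'}$ always lies in batch 3.

These bounds and $p\ge2\kappa+1$ are all tight if and only if the schedule has the form
\[
S,\ \text{batch 1},\ S'\setminus S,\ u,\ \text{batch 2},\ \text{other code jobs},\ u',\ \text{batch 3}
\]
for a balanced pair $(S,S')$, with each level distributed as follows. Batch 1 contains the job with formula $\theta_1$ and the $E$-job whose argument is true at $S$. Batch 2 contains the other $E$-job and the $L$-job whose argument is true at $S'$. Batch 3 contains the remaining two jobs. For every balanced pair, such a schedule is feasible, whatever the order inside the batches. Hence these schedules are exactly the minimizers of $\Phi$.

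\emph{Counting falsified clauses.} In these schedules, batch $i$ starts at a time $\sigma_i$ that does not depend on $(S,S')$. Inside a batch, it is optimal to order the jobs by non-increasing weight. The two jobs of level $\lambda$ in batch $i$ then complete at times $\sigma_i+2(\Lambda-\lambda)+1$ and $\sigma_i+2(\Lambda-\lambda)+2$. So the terms $2\lambda$ in the weights contribute a constant to $\Psi$. The rest of $\Psi$ is the sum of the completion times of the marked jobs.

A marked job takes the first of the two times of its level, unless both marked jobs of a level lie in the same batch. In that case, one of them completes one unit later. This can happen only in the first level of a clause $e$ and only in batch 2. It happens exactly if $S\not\models\alpha_e$ and $S'\models\bar\beta_e$, that is, if $e$ is falsified. Moreover, of the four marked jobs of a clause, always one lies in batch 1, two lie in batch 2 and one lies in batch 3. Hence $\Psi$ equals a constant plus the number of falsified clauses.

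An optimal schedule thus encodes an assignment that falsifies as few clauses as possible, which decides whether $\varphi$ is satisfiable. Finally, $k_p\le\frac{3h}{a+b}\,\nu+3h+2$, and $\frac{3h}{a+b}\to\log_32$ as $h\to\infty$. A sufficiently large constant $h$ gives the stated running time.
\end{proof}

\end{document}
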